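# The Exact Worst-Case Oscillation of Boltzmann Minimax Q-Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax Q-learning, Boltzmann operator, lower bounds, comparison systems, limit cycles.

## Summary

Jeong & Lee (2025) bound the error of Boltzmann minimax Q-learning by trapping it between two comparison systems. One term of their bound survives however long the run and however small the step-size. We compute how small this term can be made, even if the optimal Q-function may be replaced by any other reference point.

## Contribution(s)

All results take the number of iterations to infinity and then the step-size to zero. The examples need a sufficiently large inverse temperature $\omega$, depend on $\omega$, and may have many states.

1. The iterates concentrate in a cube of side $w_*/\omega$, where $w_*$ solves an explicit scalar equation. This side is optimal for every discount factor and all action sets of size at least two.
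   **Context:** Earlier work gives upper bounds on the distance to the optimal Q-function (Song et al., 2019; Jeong & Lee, 2025; Lee & Na, 2024).
2. If $w_*>0$, selected entries can approximately follow any closed curve in the centered cube of that side, from every initialization.
   **Context:** Boltzmann backups can have several fixed points (Asadi & Littman, 2017). Our games have exactly one.

## Abstract

We study tabular Boltzmann minimax Q-learning with i.i.d. samples and inverse temperature $\omega$, in the limit of many iterations followed by small constant step-size. The iterates concentrate in a cube of side $w_*/\omega$. Here $w_*$ is the largest solution of $w=\gamma\Omega(w)$, $\gamma$ is the discount factor, and $\Omega$ is the modulus of continuity of the nested Boltzmann operator, which we compute. Conversely, suppose that $w_*>0$ and that $\omega$ exceeds a constant depending only on $\gamma$ and the action counts. For any closed curve in the centered cube of that side, we construct a finite game in which selected entries follow the curve to any prescribed accuracy, from every initialization. The game has uniform stationary sampling and a unique Boltzmann fixed point. For such $\omega$, the worst-case error about the best reference point is therefore exactly $w_*/(2\omega)$. As $\gamma\to1$, or as the action sets grow, the oscillation fills almost the whole band between the sharpened upper and lower comparison systems.

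## 1 Introduction

Minimax Q-learning (MQL) extends Q-learning to two-player zero-sum Markov games (Littman, 1994). Its Boltzmann variant replaces the maximum and the minimum in the backup by exponentially weighted averages. Jeong & Lee (2025) analyzed this variant through upper and lower comparison systems. Their error bound consists of transient terms, a term of order $\sqrt\alpha$ for step-size $\alpha$, and a smoothing term of order $1/\omega$. They proposed tightening the bound as future work.

Their comparison systems charge the largest possible smoothing error at every step, with opposite signs. One might expect the algorithm to settle at a biased point between them. Measuring the error from that point would then remove the smoothing term, as it does for contractive smoothings.

We determine exactly how much this can gain:

- We compute the modulus of continuity of the nested Boltzmann operator and use it to bound the spread of the iterates (Theorem 1).
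- For large $\omega$, we show that the bound is the only restriction on the approximate shape of a periodic steady state (Theorem 2).
- In the same regime, we deduce the exact worst-case error and describe the possible stationary laws (Corollaries 1 and 2).

## 2 Preliminaries and problem formulation

**Two-player zero-sum Markov game.** The game has a finite state space, action sets $\{1,\dots,A\}$ and $\{1,\dots,B\}$ with $A,B\ge2$, and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A triple $(s,a,b)$ is an *entry*, and $n$ is the number of entries. With expected rewards $R$ and transition matrix $P$, the optimal Q-function solves $Q^*=R+\gamma P\max_a\min_bQ^*$.

**Boltzmann MQL.** Let $h^\pm(v)=\sum_iv_ie^{\pm\omega v_i}/\sum_ie^{\pm\omega v_i}$. For an $A\times B$ matrix $Z$, obtain $h(Z)$ by applying $h^-$ to each row and $h^+$ to the results. For a Q-function, $h$ acts state by state. The algorithm changes only the sampled entry $x_k=(s_k,a_k,b_k)$:

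$$Q_{k+1}(x_k)=Q_k(x_k)+\alpha\{r_k+\gamma h(Q_k(s_k',\cdot,\cdot))-Q_k(x_k)\}.\tag{1}$$

We keep the assumptions of Jeong & Lee (2025).

**Assumption 1.**

(i) The samples are i.i.d., with $x_k\sim d$ and $s_k'\sim P(\cdot|x_k)$. Here $d(s,a,b)=p(s)\beta(a|s)\phi(b|s)>0$, and $p$ is stationary for the behavior policies $\beta,\phi$.

(ii) The step-size $\alpha\in(0,1)$ is constant.

(iii) The rewards $r_k=r(x_k,s_k')$ satisfy $|r|\le1$, and $\|Q_0\|_\infty\le1$.

**Definition 1.** The *floor* of nonnegative random variables $Z_k$ is

$$\mathfrak F[Z_k]=\limsup_{\alpha\to0}\limsup_{k\to\infty}\mathbb E Z_k.$$

A sequence of events *holds in steady state* if the indicators of their complements have floor zero.

Theorem 4 of Jeong & Lee (2025) gives

$$\mathfrak F[\|Q_k-Q^*\|_2]\le\frac{9\gamma H^2\sqrt n\,\ln\max(A,B)}{\omega}\Big(\frac{d_{\max}}{d_{\min}}\Big)^2.\tag{2}$$

**Definition 2.** For $m\ge2$, let $\kappa_m$ and $L_m$ be the positive solutions of

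$$\kappa_me^{\kappa_m+1}=m-1,\qquad L_m\tanh\!\big(L_m-\tfrac12\ln(m-1)\big)=1.$$

For $g\in\mathbb R$ and $w\ge0$, put

$$\psi_m(g)=\frac{(m-1)g}{e^g+m-1},\qquad \Omega_m(w)=w+\max_g\{\psi_m(g-w)-\psi_m(g+w)\}.$$

Write $\Omega=\Omega_A\circ\Omega_B$, $L=L_AL_B$, $\kappa=\kappa_A+\kappa_B$ and $\bar w=\gamma H\kappa$. Finally, **$w_*$ is the largest solution of $w=\gamma\Omega(w)$.**

**Units.** Theorems and corollaries use the original units. In lemmas, propositions, constructions and proofs, we multiply rewards and Q-functions by $\omega$, so that $h$ has inverse temperature one. The iterates then stay in $\mathcal K=\{Q:\|Q\|_\infty\le\omega H\}$. All steady-state estimates are uniform over initial laws on $\mathcal K$. The norm $\|\cdot\|_\infty$ always means the largest absolute entry.

## 3 Upper bounds for Boltzmann MQL

### 3.1 Overview of the analysis

Comparing $h$ with the exact max-min operator places the iterates in a band around $Q^*$. Comparing $h$ with itself at two points bounds their spread. We make both comparisons for the mean dynamics and transfer them to (1).

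### 3.2 Modulus of continuity of the nested operator

**Lemma 1.**

(i) $-\kappa_A\le h(Z)-\max_a\min_bZ_{ab}\le\kappa_B$.

(ii) $|h(Z)-h(Z')|\le\Omega(\|Z-Z'\|_\infty)$.

(iii) $\Omega$ is increasing and strictly concave, with $\Omega(0)=0$, $\Omega'(0)=L>1$ and $\Omega(w)\le w+\kappa$. Hence $w\le\gamma\Omega(w)$ exactly on $[0,w_*]$, and $w_*>0$ exactly when $\gamma L>1$.

(iv) We have $w_*\le\bar w$. Moreover, $w_*\ge w$ for every $w\ge0$ satisfying

$$w\le\bar w\,\big(1-(1+\kappa+2w)e^{-2w}\big).\tag{3}$$

In particular, $w_*/\bar w\to1$ as $\gamma\to1$ with $A,B$ fixed, and as $\max(A,B)\to\infty$ with $\gamma$ fixed.

The extremal matrices for (ii) will be our building blocks. Let $E_{ab}=1$ if both or neither of $a,b$ equal $1$, and $E_{ab}=-1$ otherwise. Given *gaps* $g_A,g_B$, one for each player, define

$$M_{ab}=-g_A\mathbf 1_{a\ne1}+g_B\mathbf 1_{b\ne1},\qquad o_A(y)=y+\psi_A(g_A-y)-\psi_A(g_A+y),$$

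and define $o_B$ likewise.

**Lemma 2.** For all real $y$,

$$h(M+yE/2)-h(M-yE/2)=o_A(o_B(y)).\tag{4}$$

(i) For each $w>0$ there are gaps, called *tuned to $w$*, with $o_A(o_B(w))=\Omega(w)$. They stay bounded for bounded $w$.

(ii) For the *basic* gaps $g_A=2L_A$ and $g_B=2L_B$, the odd function $f(u)=o_A(o_B(u/L))$ satisfies $|f(u)|\le\Omega(|u|/L)$ and $f(u)=u-c_0u^3+O(u^5)$, with $c_0>0$.

Both lemmas are proved in Appendix A.

### 3.3 Steady-state error bound

The mean dynamics of (1) is

$$\dot q=D(R+\gamma Ph(q)-q),\qquad D=\operatorname{diag}(d).\tag{5}$$

Its flow $\Phi_t$ maps $\mathcal K$ into itself. A *complete trajectory* is a solution that lies in $\mathcal K$ for all $t\in\mathbb R$. The points of complete trajectories form the compact set $\Lambda=\bigcap_{t\ge0}\Phi_t(\mathcal K)$.

**Lemma 3.** For $T,\delta>0$ there is $c>0$ such that, for small $\alpha$ and every $Q_k\in\mathcal K$,

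$$\mathbb P\Big(\max_{0\le j\le T/\alpha}\|Q_{k+j}-\Phi_{\alpha j}(Q_k)\|_\infty>\delta\ \Big|\ Q_k\Big)\le e^{-c/\alpha}.$$

Consequently, $\operatorname{dist}(Q_k,\Lambda)\le\delta$ holds in steady state.

**Theorem 1.** Under Assumption 1, the following hold.

(i) For every $\delta>0$, in steady state and entrywise,

$$-\frac{\gamma H\kappa_A}{\omega}-\delta\le Q_k-Q^*\le\frac{\gamma H\kappa_B}{\omega}+\delta.\tag{6}$$

For $\omega\ge1+\kappa$, each of the two constants is attained by a one-state game.

(ii) There is a deterministic table $\widehat Q$, independent of $\alpha$ and $Q_0$, with

$$\mathfrak F[\|Q_k-\widehat Q\|_\infty]\le\frac{w_*}{2\omega}.$$

*Proof sketch.* A complete trajectory is an exponential average of its own past backups. Lemma 1(i) then gives the band, and Lemma 1(ii) gives $\operatorname{diam}\Lambda\le\gamma\Omega(\operatorname{diam}\Lambda)$. Appendix B contains the details and the proof of Lemma 3. □

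By part (i), the right side of (2) can be replaced by $\sqrt n\,\gamma H\max(\kappa_A,\kappa_B)/\omega$. The edges of (6) are the equilibria of the comparison systems of Jeong & Lee, with $\ln m$ sharpened to $\kappa_m$. This part is elementary. Our main result is that part (ii) is also sharp, along a single run.

## 4 Lower bounds for Boltzmann MQL

### 4.1 Overview of the construction

Sections 4.2 and 4.3 assume $G:=\gamma L>1$. We store a signal as the difference between the values of two states. By (4), a Boltzmann backup can amplify such a signal. Two coupled signals form a slow clock, further states convert its phase into a prescribed waveform, and tuned backups raise the waveform to the maximal amplitude. Finally, we show that the stochastic algorithm starts the clock and keeps it running.

### 4.2 Gates inside a Markov game

The game has two *hub* states, $\mathrm{hub}^+$ and $\mathrm{hub}^-$. Each pays zero and moves to a uniformly random state, whatever the actions.

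A *register* $i$ is a pair of states $i^+,i^-$. A *gate* is a register equipped with gaps and with rational weights $c_j$ on registers, where $\sum_j|c_j|\le1$. From $i^\sigma$, under actions $(a,b)$, the game moves as follows:

- It moves to $j^\tau$ with probability $(|c_j|+\sigma\tau E_{ab}c_j)/2$ and pays $M_{ab}$.
- The remaining probability is split equally between the hubs. The move to $\mathrm{hub}^\pm$ pays $M_{ab}\pm K$.

The constant $K$ does not affect expected rewards and is fixed later. At every state outside a gate, rewards and transitions will not depend on the actions.

**Uniform stationary sampling.** Use uniform behavior policies. In our games, every state can reach a hub and all transition probabilities are rational. The stationary distribution is therefore positive and rational.

Replace each state by a number of identical copies proportional to its stationary mass, and let each transition choose a copy of its destination uniformly. The uniform distribution on the copies is stationary. Thus Assumption 1(i) holds with $d\equiv1/n$.

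**Signal equations.** Rescale time in (5) so that $D=I$. The affine space $\mathcal M=\{R+\gamma PW\}$ is invariant, and the distance to it decays exponentially, so $\Lambda\subset\mathcal M$. Copies of a state have equal entries on $\mathcal M$, and we identify them. Solutions in $\mathcal M$ can be written as

$$q=R+\gamma PW,\qquad\dot W=h(q)-W.$$

On a complete trajectory we take $W(t)=\int_0^\infty e^{-s}h(q(t-s))\,ds$.

Let $X_i=W(i^+)-W(i^-)$ be the *signal* of register $i$, and let $Y_i=(W(i^+)+W(i^-))/2$. A gate has *input* $u_i=\sum_jc_jX_j$. Since $h$ commutes with adding constants,

$$\dot W(i^\sigma)=-W(i^\sigma)+\gamma\bar Y_i+h(M+\sigma\gamma u_iE/2).\tag{7}$$

Here $\bar Y_i$ gives weight $|c_j|$ to $Y_j$ and the remaining weight to the mean of $W$ over the hubs. Subtracting the two equations and using (4) gives

$$\dot X_i=-X_i+o_A(o_B(\gamma u_i)).\tag{8}$$

For basic gaps, the last term is $f(Gu_i)$.

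### 4.3 Clock and readout

The *clock* consists of two basic gates with signals $X=(X_1,X_2)$ satisfying

$$\begin{aligned}\dot X_1&=-X_1+f((1+\mu)X_1-\varepsilon X_2),\\ \dot X_2&=-X_2+f(\varepsilon X_1+(1+\mu)X_2).\end{aligned}\tag{9}$$

We take $\varepsilon>0$ small and $\mu\in[\varepsilon^2,2\varepsilon^2]$, with $\varepsilon/G$ and $(1+\mu)/G$ rational and $1+\mu+\varepsilon<G$. Write $(\varrho,\theta)$ for the polar coordinates of $X$.

**Proposition 1.** There are constants $0<k_1<k_2$ such that, for small $\varepsilon$,

- $\dot\varrho\ge\varepsilon^2\varrho/2$ if $\varrho\le k_1\varepsilon$;
- $\dot\varrho\le-\varepsilon^2\varrho$ if $\varrho\ge k_2\varepsilon$;
- $\dot\theta=\varepsilon+O(\varepsilon^2)$ if $0<\varrho\le k_2\varepsilon$.

In particular, the origin is the only equilibrium of (9).

Call a complete trajectory *running* if $k_1\varepsilon\le\varrho(t)\le k_2\varepsilon$ for all $t$. Let $\Lambda_{\rm run}$ be the set of points of running trajectories.

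**Proposition 2.** There is $C_0=C_0(\gamma,A,B)$ with the following property. Let $\Gamma:\mathbb R\to[-w_*/2,w_*/2]^\ell$ be continuous and $2\pi$-periodic, and let $\delta>0$. For all small admissible $\varepsilon$, the clock extends to a game with $\|R\|_\infty\le C_0$ and entries $z_1,\dots,z_\ell$ such that every running trajectory satisfies

$$|q(t)(z_i)-\Gamma_i(\theta(t))|\le\delta\qquad\text{for all }i,t.$$

Each added gate reads only the clock, a register with constant signal, and previously added gates. Every gate that reads the clock moves to the hubs with positive probability.

Fix $K=(2H+1)C_0+3$ and $\omega_0=C_0+K$. For $\omega\ge\omega_0$, the rewards in the original units lie in $[-1,1]$.

**Proposition 3.** In these games, for every $\omega\ge\omega_0$ and $\delta>0$, the inequality $\operatorname{dist}(Q_k,\Lambda_{\rm run})\le\delta$ holds in steady state.

Propositions 1, 2 and 3 are proved in Appendices C, D and E, respectively.

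### 4.4 Exact worst-case error

**Theorem 2.** Suppose $\gamma L>1$ and $\omega\ge\omega_0(\gamma,A,B)$. Let $\Gamma:\mathbb R\to[-w_*/2,w_*/2]^\ell$ be continuous and $2\pi$-periodic, and let $\delta>0$. There are a finite game satisfying Assumption 1 with uniform $d$, entries $z_1,\dots,z_\ell$, and $T>0$ such that:

(i) the equation $Q=R+\gamma Ph(Q)$ has exactly one solution;

(ii) for every initialization, the following holds in steady state:

$$\min_{\varphi}\ \max_{0\le j\le T/\alpha}\ \max_i\ \big|\omega Q_{k+j}(z_i)-\Gamma_i(\varphi+2\pi\alpha j/T)\big|\le\delta.$$

*Proof sketch.* The algorithm tracks a running trajectory by Proposition 3 and Lemma 3. Its phase advances almost uniformly by Proposition 1, and its outputs follow $\Gamma$ by Proposition 2. Appendix F proves the theorem and both corollaries. □

**Corollary 1.** Fix $\gamma\in(0,1)$ and $A,B\ge2$. For $\omega\ge\omega_0$, or for any $\omega>0$ if $\gamma L\le1$,

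$$\sup\ \inf_{\widehat Q}\ \mathfrak F[\|Q_k-\widehat Q\|_\infty]=\frac{w_*}{2\omega}.$$

The supremum is over finite games and sampling distributions satisfying Assumption 1. Its value is unchanged if $d$ must be uniform. It is also unchanged if the table $\widehat Q$, while constant in $k$, may depend on $\alpha$ and on the entire run.

**Corollary 2.** As $\alpha\to0$, every weak limit of stationary laws of $\omega Q_k$ on $\mathcal K$ is supported in a cube of side $w_*$.

Conversely, suppose $\gamma L>1$ and $\omega\ge\omega_0$. Let $\nu$ be a probability measure on $[-w_*/2,w_*/2]^\ell$, and let $\delta>0$. There is a game as in Theorem 2 such that, for all small $\alpha$, every such stationary law gives $(\omega Q_k(z_i))_{i\le\ell}$ a distribution within $\delta$ of $\nu$ in Wasserstein-1 distance.

The band (6) has width $\bar w/\omega$. By Theorem 2, a single entry can come within $(\bar w-w_*+\delta)/\omega$ of both edges during one period. By Lemma 1(iv), $\bar w-w_*$ is a vanishing fraction of $\bar w$ for long horizons or large action sets. When $A=B$, the center of the band is $Q^*$. In that case, no other reference point improves even the leading constant of the worst-case error.

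## 5 Numerical example

We evaluate the formulas at $A=B=2$ and $\gamma=0.9$, the values in the simulation of Jeong & Lee. Here $\kappa_2\approx0.27846$ and $L_2\approx1.19968$, so $\gamma L>1$ and $\bar w\approx5.0124$. The value $w=5$ satisfies (3), giving $5\le w_*\le5.013$.

For large $\omega$, the worst-case sup-norm floor about $Q^*$ is approximately $2.506/\omega$. About the best reference point it is at least $2.5/\omega$, a gain of less than $0.3\%$.

## 6 Related work

The closest work is Jeong & Lee (2025), whose comparison argument underlies Theorem 1(i). For a single agent, Song et al. (2019) bounded the limiting error of Boltzmann value iteration, and Jeong & Lee (2024) gave finite-time bounds for the stochastic algorithm. Lee & Na (2024) proved convergence to an invariant set around $Q^*$. These upper bounds do not say how much of the permitted region a run can visit. Lambert-function estimates of the smoothing error, related to Lemma 1(i), appear in Milec et al. (2021).

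Asadi & Littman (2017) exhibited multiple Boltzmann fixed points and unstable SARSA estimates. Goll et al. (2025) found oscillations for independent learners with Boltzmann exploration, which is a different algorithm. We know of no earlier determination of the largest possible oscillation of (1).

Several tools in our construction are borrowed. Differential signals and Hopf oscillators are classical. Arithmetic gates inside games were used by Daskalakis et al. (2009). Universality results exist for recurrent networks (Funahashi & Nakamura, 1993) and replicator dynamics (Andrade et al., 2021). Appendix E compares entry and exit probabilities in the manner of Freidlin & Wentzell (2012).

## 7 Conclusion

When $\gamma L>1$, the smoothing term in the analysis of Boltzmann MQL cannot be reduced to a fixed bias. For large $\omega$, the iterates can approximately follow any periodic pattern of sup-norm diameter up to $w_*/\omega$, and no larger diameter is possible. We have not optimized the transient or step-size terms, and we do not bound the number of states. Finding the largest oscillation for a given number of states remains open.

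# Supplementary Materials

## A Proof of Lemma 1 and Lemma 2

**Shape of $\psi_m$.** Put $\tau=g-\ln(m-1)$ and $s=1/(1+e^{-\tau})$. Then

$$\psi_m'=(1-s)(1-gs),\qquad\psi_m''=s(1-s)\big(g\tanh(\tau/2)-2\big).$$

Thus $-\psi_m'$ is positive exactly on $(\kappa_m+1,\infty)$. On $(0,\infty)$, the function $\psi_m''$ has a single zero, at $2L_m$, and $\psi_m'''(2L_m)>0$. Substitution gives $-\psi_m'(2L_m)=(L_m-1)/2>0$. Hence $-\psi_m'$ increases strictly on $[\kappa_m+1,2L_m]$ and then decreases strictly to zero.

It follows that the integral of $-\psi_m'$ over an interval of length $2w$ is maximized by the superlevel interval of that length. This interval contains $2L_m$. If its level is $l(w)>0$, then $\Omega_m'(w)=1+2l(w)$, which decreases strictly from $L_m$. So $\Omega_m$ is strictly concave and $\Omega_m(w)-w$ is increasing.

*Proof of Lemma 1.* Since $h^-(v)=-h^+(-v)$, it suffices to prove the one-player estimates for $h^+$ on $\mathbb R^m$ and compose them.

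(i) Let $g_i=\max v-v_i$. One $g_i$ is zero, and $(g-\kappa_m)e^{-g}\le e^{-\kappa_m-1}$ for all $g$. Therefore

$$\sum_i(g_i-\kappa_m)e^{-g_i}\le-\kappa_m+(m-1)e^{-\kappa_m-1}=0.$$

This gives $0\le\max v-h^+(v)\le\kappa_m$.

(ii) The derivative $\partial_ih^+(v)$ has the sign of $1+v_i-h^+(v)$. At any zero, this expression has derivative $1$ in $v_i$. So $h^+$ has no interior maximum in any coordinate, and its maximum over $\{v':\|v'-v\|_\infty\le w\}$ occurs at a vertex.

Let $I$ and $J$ be the sets of coordinates raised and lowered by $w$ at that vertex. If either is empty, the increase is at most $w$. Otherwise, put $\tau=\ln(\sum_Ie^{v_i}/\sum_Je^{v_i})$. Let $S_I,S_J$ be the entropies of the Boltzmann distributions within the two groups, and put $S=S_J-S_I$.

The Boltzmann mean in group $I$ is $h_I=\ln\sum_Ie^{v_i}-S_I$, and similarly in $J$. Hence $h^+(v)=h_I-(\tau+S)/(1+e^\tau)$. Passing to $v'$ adds $w$ to $h_I$ and $2w$ to $\tau$, so

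$$h^+(v')-h^+(v)=w+\frac{\tau+S}{1+e^\tau}-\frac{\tau+2w+S}{1+e^{\tau+2w}}.$$

This expression increases with $S$, and $S\le\ln(m-1)$. At $S=\ln(m-1)$ it equals $w+\psi_m(\tau+S)-\psi_m(\tau+S+2w)\le\Omega_m(w)$.

(iii) The positive part of $-\psi_m'$ has integral $\psi_m(\kappa_m+1)=\kappa_m$, so $\Omega_m(w)\le w+\kappa_m$. The other assertions follow by composing increasing, strictly concave functions.

(iv) The upper bound follows from (iii). Choosing $g=\kappa_m+1+w$ in Definition 2 gives

$$\Omega_m(w)-w\ge\kappa_m-\frac{\kappa_m(\kappa_m+1+2w)}{e^{2w}+\kappa_m}.$$

Since $\Omega_A(y)-y$ increases and $\Omega_B(w)\ge w$, we obtain

$$\Omega(w)\ge w+\kappa\big(1-(1+\kappa+2w)e^{-2w}\big).$$

Thus (3) implies $w\le\gamma\Omega(w)$. In either stated limit, $w=(1-\delta)\bar w$ eventually satisfies (3) for each fixed $\delta\in(0,1)$. □

*Proof of Lemma 2.* Applying $h^-$ to the first row of $M+yE/2$ gives $v(y)=y/2+\psi_B(g_B-y)$. Every other row gives $v(-y)-g_A$. Since $v(y)-v(-y)=o_B(y)$,

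$$h(M+yE/2)=v(y)-\psi_A(g_A+o_B(y)).$$

Subtracting the same identity at $-y$ proves (4).

For (i), take the maximizers defining $\Omega_B(w)$ and $\Omega_A(\Omega_B(w))$. They satisfy $|g_B-2L_B|\le w$ and $|g_A-2L_A|\le\Omega_B(w)$.

For (ii), the bound follows from (4) and Lemma 1(ii). For each player, $o_m$ is odd, $o_m'(0)=L_m$ and $o_m'''(0)=-2\psi_m'''(2L_m)<0$. Composing gives the expansion. □

## B Proof of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Update (1) is an Euler step for (5) plus $\alpha\zeta_k$, where $\zeta_k$ is a bounded martingale difference. For any $\delta'>0$, the maximal Azuma–Hoeffding inequality bounds all partial sums of $\alpha\zeta_k$ over $T/\alpha$ steps by $\delta'$, except with probability $2ne^{-c'/\alpha}$.

The vector field is Lipschitz on $\mathcal K$. Gronwall's inequality therefore bounds the tracking error by $C_T(\delta'+\alpha)$. Choosing $\delta'$ small proves the first claim. The compact sets $\Phi_t(\mathcal K)$ decrease to $\Lambda$, so taking $T$ large proves the second. □

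*Proof of Theorem 1.* At every entry $x$, a complete trajectory satisfies

$$q(t)(x)=\int_0^\infty d(x)e^{-d(x)s}\big(R+\gamma Ph(q(t-s))\big)(x)\,ds.\tag{10}$$

Let $U$ be the largest entry of $q-Q^*$ over $q\in\Lambda$. Equation (10) and Lemma 1(i) give $U\le\gamma(U+\kappa_B)$, so $U\le\gamma H\kappa_B$. The lower bound is symmetric. Lemma 3 now proves (6).

In the one-state game with rewards $M$ and nonnegative gaps, $Q^*=M$. The only complete trajectory is $M+\gamma Hh(M)\mathbf 1$. The gaps $(\kappa_A+1,0)$ give $h(M)=-\kappa_A$, and $(0,\kappa_B+1)$ give $h(M)=\kappa_B$.

For (ii), let $w$ be the sup-norm diameter of $\Lambda$. Subtracting (10) for two trajectories gives $w\le\gamma\Omega(w)$, so $w\le w_*$. Let $\widehat Q(x)$ be the midpoint of the range of entry $x$ on $\Lambda$. Then $\Lambda$ lies within $w_*/2$ of $\widehat Q$. Lemma 3 and boundedness complete the proof. □

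Equation (10) also shows that $\|q\|_\infty\le H\|R\|_\infty$ on $\Lambda$. The same bound holds for $W$.

## C Proof of Proposition 1

Put $e(u)=u-f(u)$ and $\chi(u)=\min(u^2,1)$. There are $c,C>0$ such that

$$u\,e(u)\ge cu^2\chi(u),\qquad|e(u)|\le C|u|\chi(u).$$

Near zero, this follows from the cubic expansion. On compact sets away from zero, it follows from $|f(u)|\le\Omega(|u|/L)<|u|$. For large $|u|$, it follows from $|f(u)|\le|u|/L+\kappa$.

Let $J$ be the rotation by $\pi/2$ and let $y=(1+\mu)X+\varepsilon JX$. With $e$ applied coordinatewise, (9) reads

$$\dot X=\mu X+\varepsilon JX-e(y).$$

In Euclidean norm, $y\cdot e(y)\ge c|y|^2\chi(|y|)/4$, $|e(y)|\le C|y|\chi(|y|)$, and $|y-X|\le2\varepsilon|X|$. For small $\varepsilon$ it follows that

$$X\cdot e(y)\ge c'\varrho^2\chi(\varrho),\qquad |e(y)|\le C'\varrho\chi(\varrho).$$

Hence

$$\mu-C'\chi(\varrho)\le\dot\varrho/\varrho\le\mu-c'\chi(\varrho),\qquad|\dot\theta-\varepsilon|\le C'\chi(\varrho).$$

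Choose $k_1,k_2$ with $C'k_1^2\le1/2$ and $c'k_2^2\ge3$, and then take $\varepsilon$ small. □

## D Proof of Proposition 2

All limits in this appendix are as $\varepsilon\to0$, uniformly over running trajectories.

Say that a uniformly bounded quantity $Z(t)$ *follows* a step function $\bar Z$ on the circle if $Z(t)-\bar Z(\theta(t))\to0$ uniformly while $\theta(t)$ lies in any fixed closed set avoiding the endpoints of the steps. Continuous functions preserve this property. So does replacing $Z$ by $\int_0^\infty e^{-s}Z(t-s)\,ds$, because $|\dot\theta|\le2\varepsilon$.

**Step 1: sign chains.** Choose $\lambda\in(1,G)$ close to $1$, with $\lambda/G$ rational, and put $F(u)=f(\lambda u)$. By the cubic expansion, $F$ has a fixed point $\xi>0$ such that $F$ increases on $[-\xi,\xi]$ and $F(u)>u$ on $(0,\xi)$.

Let $u$ be a rational combination of existing signals, with total absolute weight at most one and $|u|\le\xi$. Feed it through a chain of $N_\varepsilon=\lceil\varepsilon^{-1/4}\rceil$ basic gates, each applying $F$ to its predecessor. All signals of the chain lie in $[-\xi,\xi]$. Since $\lambda<G$, these gates move to the hubs with positive probability.

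*Claim.* If $u\ge\varepsilon^2$ throughout $[t-\varepsilon^{-1/2},t]$, then the last signal at time $t$ is $\xi-o(1)$. The symmetric statement holds for negative inputs.

Fix $\eta\in(0,\xi)$, and choose $c>0$ with $F(v)\ge(1+2c)v$ on $[0,\xi-\eta]$. Set

$$\tau=\varepsilon^{-1/2}/N_\varepsilon,\qquad l_j=\min\{(1+c)^j\varepsilon^2,\ \xi-\eta\}.$$

Suppose signal $j$ is at least $l_j$ on $[t-\varepsilon^{-1/2}+j\tau,t]$, where signal $0$ is $u$. After a further time $\tau$, signal $j+1$ is at least $F(l_j)-2\xi e^{-\tau}$. For small $\varepsilon$ we have $2\xi e^{-\tau}\le c\varepsilon^2$, so this is at least $(1+c)l_j\ge l_{j+1}$. Since $N_\varepsilon/\ln(1/\varepsilon)\to\infty$, the last lower bound is $\xi-\eta$. This proves the claim.

**Step 2: step functions of the phase.** Add a register whose two states pay $\pm\xi/2$ and move to a uniformly chosen hub. Its signal is the constant $\xi$.

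Let $\varphi$ be an angle with rational tangent. A suitable rational combination of $X_1,X_2$ is a positive multiple of $\varrho\sin(\theta-\varphi)$. We have $\varrho\ge k_1\varepsilon$, and the phase moves by at most $2\sqrt\varepsilon$ in time $\varepsilon^{-1/2}$. A sign chain therefore produces a signal $Z_\varphi$ following $\xi\operatorname{sign}\sin(\theta-\varphi)$.

Partition the circle into $N_1$ arcs shorter than $\pi$, with such angles as endpoints. For arc number $p$, with endpoints $\varphi,\varphi'$ in counterclockwise order, apply a sign chain to $(Z_\varphi-Z_{\varphi'}-\xi)/3$. Its output $I_p$ follows the function equal to $\xi$ on that arc and $-\xi$ elsewhere.

Put $v_0=\xi/N_1$. Given numbers $\bar u_p\in[-v_0,v_0]$ with $\bar u_p/\xi$ rational, the combination

$$u=\sum_p\frac{\bar u_p}{2\xi}(I_p+\xi)\tag{11}$$

is an admissible gate input. It follows the step function with value $\bar u_p$ on arc $p$.

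**Step 3: amplification.** Define $v_{j+1}=\Omega(\gamma v_j)$. Since $\xi=F(\xi)\le\Omega(\gamma\xi)$, we have $\gamma v_0\le w_*$. Lemma 1(iii) gives $\gamma v_j\uparrow w_*$.

Feed (11) through $N$ gates. Gate $j$ is tuned to $\gamma v_{j-1}$ and has reward matrix $M_j$. Each gate after the first reads its predecessor with weight one. For a constant input $u$, put $u^{(0)}=u$ and define

$$h_j^\pm=h(M_j\pm\gamma u^{(j-1)}E/2),\qquad u^{(j)}=h_j^+-h_j^-,\qquad\eta_j=(h_j^++h_j^-)/2,$$

$$\Psi(u)=\frac{u^{(N)}}2+\sum_{j=1}^N\gamma^{N-j}\eta_j.$$

Each $u^{(j)}$ is odd in $u$, and each $\eta_j$ is even. By the tuning,

$$\Psi(v_0)-\Psi(-v_0)=v_N.\tag{12}$$

For $|u|\le v_0$, Lemma 1(ii) gives $|u^{(j)}|\le v_j\le w_*/\gamma$. Hence the matrices $M_j$ and the function $\Psi$ on $[-v_0,v_0]$ are bounded in terms of $\gamma,A,B$ alone.

Now unroll (7) and (8) along these $N$ gates. The quantity $\bar Y$ entering the first gate is multiplied by $\gamma$ at every stage. So the value of $W$ at the plus state of the last gate is the sum of two terms: one follows $\Psi(\bar u_p)$ on arc $p$, and the other has absolute value at most $\gamma^NH\|R\|_\infty$.

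Add an *output state* that moves to this plus state and pays

$$r_0=-\gamma\big(\Psi(v_0)+\Psi(-v_0)\big)/2.$$

Its entries equal $r_0+\gamma W$, with $W$ evaluated at that plus state. By (12) and continuity, $r_0+\gamma\Psi$ takes every value in $[-\gamma v_N/2,\gamma v_N/2]$ on $[-v_0,v_0]$.

All expected rewards are now bounded by a constant $C_0(\gamma,A,B)$. Choose short arcs, then large $N$, then suitable $\bar u_p$, and finally small $\varepsilon$. The output approximates $\Gamma_i(\theta)$ within $\delta/2$, outside any prescribed neighborhood of the arc endpoints.

**Step 4: removing the endpoints.** Carry out Steps 2 and 3 for $N_2$ partitions with disjoint sets of endpoints. Use the same $N_1$ and $N$, so that $\Psi$ and $r_0$ agree. Use a single output state, which chooses uniformly among the $N_2$ final plus states.

Take the exceptional neighborhoods of the partitions to be disjoint. At any phase, at most one partition is then exceptional. Its contribution to the error is at most $(C_0+HC_0+w_*)/N_2$, which is below $\delta/2$ if $N_2$ is chosen large at the outset.

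Repeat the construction for every $i\le\ell$, and let $z_i$ be an entry of the $i$th output state. □

## E Proof of Proposition 3

Here $\Phi$ is the flow (5) in its original time scale. On $\mathcal M$, a gate satisfies $q(i^+,1,1)-q(i^-,1,1)=\gamma u_i$. The weight matrix of the clock is invertible, so $X$ is a linear function of $q$. Use this formula, with fixed copies of the states, to define $X$ everywhere.

**Leaving is exponentially unlikely.** Consider

$$\mathcal N=\{q\in\mathcal K:\operatorname{dist}(q,\mathcal M)\le\delta_0,\ \ k_1\varepsilon/2\le|X|\le2k_2\varepsilon\}.$$

The distance to $\mathcal M$ decreases along the flow. On $\mathcal M$, the radial velocity points strictly inward at both radial boundaries. By compactness, $\mathcal N$ is forward invariant for small $\delta_0$.

A complete trajectory in $\mathcal N$ lies in $\mathcal M$. It is running, since otherwise Proposition 1 would force it out of $\mathcal N$ in backward time. Thus the compact sets $\Phi_t(\mathcal N)$ decrease to $\Lambda_{\rm run}$.

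Let $\mathcal U$ be the closed $\delta$-neighborhood of $\Lambda_{\rm run}$ in $\mathcal K$. Decrease $\delta$ so that $\mathcal U\subset\mathcal N$. Choose $T_1$ such that $\Phi_t(\mathcal N)$ is within $\delta/2$ of $\Lambda_{\rm run}$ for $t\ge T_1$, and put $n_1=\lceil T_1/\alpha\rceil$. By Lemma 3, there is $c>0$ such that, from any point of $\mathcal U$,

$$\mathbb P(Q_{k+n_1}\notin\mathcal U\mid Q_k)\le e^{-c/\alpha}.\tag{13}$$

**Entering is much more likely.** Let $p_0$ be the smallest positive probability of a sample $(s,a,b,s')$. Choose $\zeta\in(0,1/4)$ with $3n\zeta\ln(1/p_0)\le c/2$.

By Proposition 1, the compact set $\mathcal Z=\{q\in\mathcal M\cap\mathcal K:|X|\ge\zeta\}$ is attracted uniformly to $\Lambda_{\rm run}$. Continuity and the invariance of $\mathcal N$ give $\zeta'\in(0,\zeta)$ and $T_2$ with the following property. Every solution in $\mathcal K$ starting within $\zeta'$ of $\mathcal Z$ is within $\delta/2$ of $\Lambda_{\rm run}$ at all times $t\ge T_2$.

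From an arbitrary point of $\mathcal K$, consider three stages.

1. By Lemma 3, there is $T_0$ such that, with probability at least $1/2$, the iterate after $\lceil T_0/\alpha\rceil$ steps is within $\zeta'/2$ of some $q^0\in\Lambda$.

2. Write $q^0=R+\gamma PW$. Change $W(1^+)$ by $\pm\zeta$, with the sign chosen so that $|X_1|\ge\zeta$. The resulting point $q^1$ belongs to $\mathcal Z$. It differs from $q^0$ by at most $\zeta$, and only at entries of gates that read the clock.

   Each of those entries can move to either hub. While $\|Q\|_\infty\le HC_0+1$, the choice of $K$ ensures that a sampled move to $\mathrm{hub}^\pm$ changes the entry in direction $\pm$, by between $\alpha$ and $2K\alpha$. For small $\alpha$, a prescribed sequence of at most $3n\zeta/\alpha$ samples therefore brings the iterate within $\zeta'$ of $q^1$. This sequence has probability at least $p_0^{3n\zeta/\alpha}\ge e^{-c/(2\alpha)}$.

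3. Fix an integer $J$ with $JT_1>T_0+3n\zeta+T_2+1$. Apply Lemma 3 to the remainder of a block of $Jn_1$ steps. With conditional probability at least $1/2$, the block ends in $\mathcal U$.

Thus a block ends in $\mathcal U$ with probability at least $e^{-c/(2\alpha)}/4$, from every starting point. Put $\pi_k=\mathbb P(Q_k\notin\mathcal U)$. Combining this estimate with (13) gives

$$\pi_{k+Jn_1}\le\big(1-\tfrac14e^{-c/(2\alpha)}\big)\pi_k+Je^{-c/\alpha}.$$

Hence $\limsup_k\pi_k\le4Je^{-c/(2\alpha)}$, which tends to zero with $\alpha$. □

## F Proof of Theorem 2 and its corollaries

*Proof of Theorem 2.* Take the game of Proposition 2 with accuracy $\delta/3$.

At a fixed point, the clock is at equilibrium, so $X=0$. Equation (8) then determines the remaining signals and inputs in the order of construction. With these inputs fixed, (7) and the equations at the other states become $W=v+\gamma\widetilde PW$, for a known vector $v$ and a stochastic matrix $\widetilde P$. This equation has only one solution, so there is at most one fixed point. One exists by Brouwer's theorem on $\mathcal K$. This proves (i).

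On a running trajectory, Proposition 1 gives $\theta(t)=\theta(0)+\varepsilon t+O(\varepsilon)$ for $0\le t\le2\pi/\varepsilon$. For small $\varepsilon$, the outputs are therefore within $2\delta/3$ of $\Gamma(\theta(0)+\varepsilon t)$ on this interval.

One iteration corresponds to rescaled time $\alpha/n$, so set $T=2\pi n/\varepsilon$. Proposition 3, continuous dependence on initial conditions, and Lemma 3 show that, in steady state, the next $T/\alpha$ iterates stay within $\delta/3$ of a running trajectory. This proves (ii). □

*Proof of Corollary 1.* Theorem 1(ii) gives the upper bound and settles the case $w_*=0$.

Otherwise, take $\ell=1$. Choose $\Gamma$ to equal each of $\pm w_*/2$ for almost half of its period, so that the average of $|\Gamma-y|$ is at least $w_*/2-\delta$ for every real $y$. On the event in Theorem 2(ii), and for small $\alpha$, the average of $|Q_{k+j}(z_1)-y|$ over the window is at least $w_*/2-3\delta$.

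This holds for all $y$ simultaneously, so we may take $y=\widehat Q(z_1)$ even when $\widehat Q$ is random. Taking expectations shows that the floor is at least $w_*/2-3\delta$. Let $\delta\to0$ and return to the original units. □

*Proof of Corollary 2.* Stationary laws exist because (1) is a Feller chain on the compact set $\mathcal K$. By Lemma 3, their weak limits are supported on $\Lambda$, which has diameter at most $w_*$.

For the converse, approximate $\nu$ by a finitely supported measure. Choose $\Gamma$ to rest at each atom for nearly its share of the period and to move quickly between atoms. The occupation measure of $\Gamma$ can thus be made arbitrarily close to $\nu$.

Under a stationary law, the distribution of the outputs equals their expected empirical distribution over any window. Theorem 2(ii), which holds uniformly over initial laws, makes this distribution arbitrarily close to the occupation measure of $\Gamma$ for small $\alpha$. □
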